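\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Tight Bounds for Irrevocable Streaming Algorithms for the $k$-Submodular Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $k\ge2$, the $k$-submodular cover problem asks for a cheapest labeled set whose $k$-submodular utility reaches a threshold $\tau$. We study algorithms that are given an upper bound $W$ on the optimal cost and decide irrevocably on each arriving element. The threshold algorithm of Wang, Gutin, Mao, Du and Zhang spends $O(W/\epsilon)$ to reach utility $(1-\epsilon)\tau/2$ for monotone functions and $(1-\epsilon)\tau/3$ in general. We prove that in both cases the best cost for deterministic irrevocable algorithms is $(\log_2(1/\epsilon)+O(1))W$. For randomized irrevocable algorithms and monotone functions we determine the whole trade-off: at expected cost $\alpha W$, the best expected utility is exactly $\tau(1-\mathrm{e}^{-c\alpha})/(1+c-\mathrm{e}^{-c\alpha})$, where $c=1-1/k$. For non-monotone functions, expected utility $(1-\epsilon)\tau/2$ is attainable at expected cost $(\frac32+o(1))W\ln(1/\epsilon)$, and the constant $\frac32$ is optimal when $k\ge1/\epsilon$. The model allows unlimited memory and queries. With $k$ queries per element we attain the deterministic bounds for all weights, and approach the randomized bounds as the weights become small relative to $W$.
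\end{abstract}

\end{frontmatter}

\section{Introduction}

A submodular function assigns values with diminishing returns to the subsets of a ground set $\mathcal X$. A $k$-submodular function, introduced by Huber and Kolmogorov \cite{HK}, does the same for subsets whose elements each carry one of $k$ labels. The labels may stand for topics in an influence campaign or for types of sensors \cite{OY}.

The offline maximization of such functions is now well understood. Without constraints, the deterministic greedy algorithm has ratio $1/2$ for monotone functions and $1/3$ in general \cite{WZ}. Iwata et al.\ \cite{ITY} obtained the randomized ratios $\frac{k}{2k-1}$ and $\frac12$, respectively. Chen \cite{Chen} proved that beating $\frac{k}{2k-1}$ takes exponentially many queries, and Aggarwal \cite{Agg} approached this ratio for non-monotone functions with $k\ge5$. Under a knapsack constraint, ratio $1/2$ is attainable for monotone \cite{CW} and non-monotone \cite{CCG} functions.

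When the elements arrive in a stream, the usual method is to accept an element if its marginal gain passes a threshold. For a monotone submodular function under a size constraint this gives ratio $1/2-\epsilon$ \cite{BMKK}, which is optimal in small memory \cite{FNSZ}. Threshold algorithms for $k$-submodular functions were designed for a total size constraint \cite{NT}, for a budget \cite{Pham}, and for individual size constraints \cite{EN,SEN}. Streaming algorithms for submodular cover appear in \cite{NF,Craw}. Wang et al.\ \cite{WGMDZ} considered the following weighted problem, and Li et al.\ \cite{LDL} recently studied an offline version with a matroid constraint.

\begin{definition}
An instance of \emph{$k$-submodular cover} ($k$-SC) consists of weights $w:\mathcal X\to\mathbb R_+$, a $k$-submodular function $g:(k+1)^{\mathcal X}\to\mathbb R_+$ and a threshold $\tau>0$. The task is to minimize the total weight $w(\bx)$ of the labeled elements subject to $g(\bx)\ge\tau$.
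\end{definition}

The basic algorithm of \cite{WGMDZ} receives a guess $W$ that is at least the optimal cost. It reaches utility $(1-\epsilon)\tau/2$ at cost $\frac{3-\epsilon}{2\epsilon}W$ for monotone $g$, and utility $(1-\epsilon)\tau/3$ at cost $\frac{4-\epsilon}{3\epsilon}W$ in general. Their other two algorithms run it for many guesses in parallel. They ask whether $1/3$ can be raised to about $1/2$ without a large increase in cost. Unless a single element has utility at least $\tau$, their basic algorithm never revises a decision. We determine how well any algorithm of this kind can perform.

\begin{definition}\label{def:online}
An \emph{online algorithm} receives $k$, $\tau$ and $W>0$, with the promise that some $\bv$ has $g(\bv)\ge\tau$ and $w(\bv)\le W$. When an element arrives with its weight, the algorithm either rejects it or \emph{buys} it and gives it a label. Both decisions are final. The algorithm has unlimited memory and may evaluate $g$ on any labeling of elements that have arrived, including rejected ones. It is an \emph{$(\alpha,\beta)$-algorithm} if its output satisfies $\Ex\,w(\bx)\le\alpha W$ and $\Ex\,g(\bx)\ge\beta\tau$ for every instance and every arrival order.
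\end{definition}

\textbf{Our Contribution}. Table \ref{tab:results} gives the least possible $\alpha$ in four settings. The cost factor of \cite{WGMDZ} can be reduced exponentially, and no further. For example, for monotone $g$ and $\epsilon=0.01$ their factor is $149.5$, while the deterministic optimum lies between $5.65$ and $6.66$.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llccc}
\hline
Algorithms & Functions & $\beta$ & Optimal $\alpha$ & Theorems\\
\hline
deterministic & monotone & $\frac{1-\epsilon}{2}$ & $\log_2\frac{1+\epsilon}{2\epsilon}+[0,1]$ & \ref{thm:alg1}, \ref{thm:det}\\
deterministic & all & $\frac{1-\epsilon}{3}$ & $\log_2\frac{1+2\epsilon}{3\epsilon}+[0,1]$ & \ref{thm:alg1}, \ref{thm:det}\\
randomized & monotone & $\frac{(1-\epsilon)k}{2k-1}$ & $\frac{k}{k-1}\ln\frac{k-1+k\epsilon}{(2k-1)\epsilon}$ & \ref{thm:alg2}, \ref{thm:main}\\
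randomized & all, $k\ge1/\epsilon$ & $\frac{1-\epsilon}{2}$ & $(\frac32+o(1))\ln\frac1\epsilon$ & \ref{thm:alg2}, \ref{thm:nonmon}\\
\hline
\end{tabular}
\caption{Online algorithms for $k$-SC with arbitrary weights. The first three rows hold for all $k\ge2$ and $0<\epsilon<1$. In the last row $\epsilon\to0$.}
\label{tab:results}
\end{table}

Our main result is the lower bound in the third row. Solved for $\beta$, that row reads
\[
\beta=\frac{1-\mathrm{e}^{-c\alpha}}{1+c-\mathrm{e}^{-c\alpha}},\qquad c=1-\frac1k .
\]
This curve joins two known barriers. It tends to $\frac{k}{2k-1}$ as $\alpha\to\infty$, and its limit as $c\to0$ is $\frac{\alpha}{1+\alpha}$, which is the streaming ratio $1/2$ at $\alpha=1$. The lower bound holds for coverage functions with unit weights. For general monotone functions it also holds if the labels may be chosen after the stream ends, using polynomially many queries.

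The second row implies that no deterministic online algorithm with a finite cost factor exceeds $\beta=1/3$. The fourth row answers the question of \cite{WGMDZ} by randomization, and its upper bound holds for every $k\ge2$. All our lower bounds charge for every element bought. They do not bound the cost of the final output of a streaming algorithm that may discard stored elements for free.

We use several known ideas. Thresholds that rise with spending, and inputs of rising value that stop without warning, come from online trading and knapsack problems \cite{EFKT,ZCL}. Rising thresholds are also used for submodular objectives in \cite{Kuh,EN}. Our label rules adapt those of \cite{WZ,ITY,CCG} and are analyzed by the hybrid argument of \cite{WZ,ITY}. Hiding one useful element in each stage, to be revealed by later stages, follows \cite{KPV,FNSZ}. What is new is a composition in which the difficulty of choosing labels forces the algorithm to keep buying elements at every scale of value.

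\section{Preliminaries}

Let $[k]=\{1,\dots,k\}$ with $k\ge2$, and let $n=|\mathcal X|$. A \emph{$k$-set} is a map $\bs:\mathcal X\to\{0\}\cup[k]$, where $0$ means unlabeled, and $(k+1)^{\mathcal X}$ is the set of all $k$-sets. We write $E(\bs)$ for the set of labeled elements and identify $\bs$ with the set of pairs $(e,\bs(e))$, $e\in E(\bs)$. Then $\sqsubseteq$ is inclusion, $\sqcap$ is intersection, and $\bs\sqcup\bt$ is the union with all conflicting elements removed. The function $g$ is \emph{$k$-submodular} if $g(\bs)+g(\bt)\ge g(\bs\sqcap\bt)+g(\bs\sqcup\bt)$ for all $\bs,\bt$. It is \emph{monotone} if $\bs\sqsubseteq\bt$ implies $g(\bs)\le g(\bt)$. Throughout, $g\ge0$ and $g(\bzero)=0$. For $e\notin E(\bs)$ put $\Delta_{e,i}g(\bs)=g(\bs\sqcup(e,i))-g(\bs)$.

\begin{lemma}[\cite{WZ}]\label{lem:WZ}
A function $g$ is $k$-submodular if and only if
\[
\Delta_{e,i}g(\bs)\ge\Delta_{e,i}g(\bt)\quad\text{and}\quad\Delta_{e,i}g(\bt)+\Delta_{e,j}g(\bt)\ge0
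\]
whenever $\bs\sqsubseteq\bt$, $e\notin E(\bt)$ and $i,j\in[k]$ are distinct.
\end{lemma}

In particular, $g(\bs\sqcup\bt)\le g(\bs)+g(\bt)$ when $E(\bs)\cap E(\bt)=\emptyset$. We call $g$ a \emph{coverage function} if each pair $(e,i)$ is assigned a subset of a finite measure space and $g(\bs)$ is the measure of the union of the subsets assigned to its pairs. Coverage functions are monotone and $k$-submodular.

Fix $0<\epsilon<1$. We treat four cases, named by D or R (deterministic or randomized) and M or N (monotone or not necessarily monotone). Their parameters are
\[
\begin{array}{c|cccc}
 & \mathrm{DM} & \mathrm{DN} & \mathrm{RM} & \mathrm{RN}\\ \hline
r & 2 & 3 & 2-1/k & 2\\
c & 1 & 1 & 1-1/k & 2/3
\end{array}
\qquad\quad \beta=\frac{1-\epsilon}{r},\qquad \Gamma=1+\frac{c\beta}{\epsilon}.
\]
In the first three cases $\Gamma$ equals $\frac{1+\epsilon}{2\epsilon}$, $\frac{1+2\epsilon}{3\epsilon}$ and $\frac{c+\epsilon}{(1+c)\epsilon}$, respectively.

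\section{Online Algorithms with Known Guess of Optimal Value}

This section proves the upper bounds. Elements heavier than $W$ are rejected at once, so we assume that all weights are at most $\delta W$ for some $0<\delta\le1$.

\subsection{The online algorithm}

Algorithm \ref{alg:1} quotes a price $t$ for each element and buys the element if some label gains more than $t$. The price per unit weight grows with the sum $P$ of the prices of earlier purchases. It equals
\[
\theta(P)=\frac{\min\{\epsilon\tau+cP,\ \tau\}}{W}.
\]
The algorithm \emph{halts} when $P$ reaches $P^*$. We set $P^*=\beta\tau$ in cases DM, DN and RM, and $P^*=\frac32(2-\epsilon)\tau$ in case RN.

\begin{algorithm}[htb]
\caption{}\label{alg:1}
\begin{algorithmic}[1]
\STATE $\bx:=\bzero$, $P:=0$
\FOR{each arriving element $e$, as long as $P<P^*$}
\STATE $t:=\theta(P)w(e)$, and $y_i:=\Delta_{e,i}g(\bx)$ for $i\in[k]$
\IF{$\max_i y_i>t$}
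\STATE choose a label $I$ by the label rule applied to $(y,t)$
\STATE $\bx:=\bx\sqcup(e,I)$, $P:=P+t$
\ENDIF
\ENDFOR
\RETURN $\bx$
\end{algorithmic}
\end{algorithm}

The \emph{label rule} depends on the case.
\begin{itemize}
\item DM and DN. Choose a label maximizing $y_i$.
\item RM. Put $z_i=\max\{y_i-t,0\}$ and choose $i$ with probability proportional to $z_i^{k-1}$. If all $z_i$ vanish, choose a label maximizing $y_i$.
\item RN. Rename the labels so that $y_1\ge y_2\ge\dots\ge y_k$. If $y_2\le0$, choose $1$. Otherwise choose $1$ with probability $p=\min\{\frac23,\frac{y_1}{y_1+y_2}\}$ and $2$ with probability $1-p$.
\end{itemize}

\subsection{Analysis of Algorithm \ref{alg:1}}

\begin{lemma}\label{lem:rule}
Let $y,h\in\mathbb R^k$ and $t\ge0$ satisfy $\max_iy_i\ge t$, $\max_iy_i>0$, $h\le y$, and $h_i+h_j\ge0$ for $i\ne j$. In the monotone cases assume also $h\ge0$. Put $h_0=0$ and $G=\Ex\,y_I$. Then for every $i\in\{0\}\cup[k]$,
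\begin{equation}\label{eq:rule}
h_i-\Ex\,h_I\le(r-1)G-ct+t\cdot\one[i\ne0].
\end{equation}
Moreover, $y_I\ge t$ always in cases DM, DN and RM, and $G\ge2t/3$ in case RN.
\end{lemma}

\begin{proof}
In the first three cases $y_I\ge t$ is immediate from the rule. In case DM, we have $-h_I\le0\le G-t$ and $h_i-h_I\le G$. In case DN, any $j\in[k]\setminus\{I\}$ gives $-h_I\le h_j\le G$. Hence $-h_I\le2G-t$ and $h_i-h_I\le2G$.

In case RM, the AM--GM inequality gives $z_iz_j^{k-1}\le\frac1kz_i^k+cz_j^k$. Summing over $j\ne i$ yields $z_i\sum_{j\ne i}z_j^{k-1}\le c\sum_jz_j^k$. Therefore
\begin{equation}\label{eq:amgm}
z_i\Pr[I\ne i]\le c\,\Ex\,z_I=c(G-t),
\end{equation}
which also holds when $z=0$. For $i\ne0$ we get $h_i-\Ex\,h_I\le(t+z_i)\Pr[I\ne i]\le t+c(G-t)$. For $i=0$ we get $-\Ex\,h_I\le0\le c(G-t)$. Since $r-1=c$, this is \eqref{eq:rule}.

Consider case RN. If $y_2\le0$, then $-h_1\le h_2\le0$, so the left side of \eqref{eq:rule} is at most $0$, while $G\ge t$. Otherwise scale so that $y_1=1$, and write $b=y_2\in(0,1]$. Then $t\le1$, $p\ge\frac12$, and
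\[
-\Ex\,h_I=-p(h_1+h_2)+(2p-1)h_2\le(2p-1)b.
\]
Since $p=\frac23$ for $b\le\frac12$ and $p<\frac23$ for $b>\frac12$,
\[
G-(2p-1)b-\tfrac23=(p-\tfrac23)(1-3b)\ge0 .
\]
This proves $G\ge\frac23$ and \eqref{eq:rule} for $i=0$. For $i=1$ the left side of \eqref{eq:rule} is $(1-p)(h_1-h_2)\le2(1-p)$. For $i\ge2$ it is at most $b+(2p-1)b=2pb$. If $b\le\frac12$, both bounds are at most $\frac23\le G$. If $b>\frac12$, both equal $\frac{2b}{1+b}\le\frac{1+b^2}{1+b}=G$. \qed
\end{proof}

We use the following notation. The stream is $e_1,\dots,e_n$. Let $\bv$ maximize $g$ among the $k$-sets of weight at most $W$, so that $g(\bv)\ge\tau$. Let $\bv^j$ agree with $\bx$ on $e_1,\dots,e_j$ and with $\bv$ elsewhere. The \emph{loss} at $e_j$ is
\[
g(\bv^{j-1})-g(\bv^j)=h_{\bv(e_j)}-h_{\bx(e_j)},
\]
where $h_0=0$ and $h_i$ is the marginal gain of $(e_j,i)$ with respect to $\bv^{j-1}$ with $e_j$ unlabeled. By Lemma \ref{lem:WZ}, $h$ satisfies the hypotheses of Lemma \ref{lem:rule}. So \eqref{eq:rule} bounds the expected loss at a bought element, given the past. The loss at an examined but rejected element $e$ is at most $t\cdot\one[e\in E(\bv)]$. Finally, $\theta$ is non-decreasing, so the prices $t_e$ of the examined elements and the final value of $P$ satisfy
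\begin{equation}\label{eq:prices}
\sum_{e\in E(\bv)}t_e\le\min\{\epsilon\tau+cP,\ \tau\}.
\end{equation}

\begin{theorem}\label{thm:alg1}
Suppose that all weights are at most $\delta W$, where $0<\delta\le1$. Algorithm \ref{alg:1} makes $k$ queries per element, stores only its solution and $O(k)$ numbers, and achieves $\Ex\,g(\bx)\ge\beta\tau$. In every run,
\[
\frac{w(\bx)}{W}\le
\begin{cases}
\dfrac{\delta\ln\Gamma}{\ln(1+c\delta)}+\delta & \text{in cases DM, DN and RM},\\[3mm]
\dfrac{\delta\ln(1/\epsilon)}{\ln(1+2\delta/3)}+\dfrac32+2\delta & \text{in case RN}.
\end{cases}
\]
\end{theorem}

\begin{proof}
We first bound the cost. While $\epsilon\tau+cP<\tau$, buying $e$ multiplies $\epsilon\tau+cP$ by $1+cw(e)/W\ge(1+c\delta)^{w(e)/(\delta W)}$. In the first three cases this quantity starts at $\epsilon\tau$ and is below $\Gamma\epsilon\tau\le\tau$ before the last purchase. This gives the first bound. In case RN, the same argument shows that the purchases made while $\epsilon\tau+cP<\tau$ weigh at most $(\frac{\delta\ln(1/\epsilon)}{\ln(1+c\delta)}+\delta)W$. After them $\theta=\tau/W$ and $P^*-P\le\frac32\tau$, so the remaining purchases weigh at most $(\frac32+\delta)W$.

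We now bound the utility. If the algorithm does not halt, the losses sum to $g(\bv)-g(\bx)$.

\emph{Cases DM and DN.} If the algorithm halts, then $g(\bx)\ge P\ge\beta\tau$. Otherwise \eqref{eq:rule} and \eqref{eq:prices} give $\tau-g(\bx)\le(r-1)g(\bx)-P+(\epsilon\tau+P)$, so $g(\bx)\ge\beta\tau$.

\emph{Case RM.} Let $D\ge0$ be the sum of $z_{\bv(e)}$ over the bought elements $e\in E(\bv)$ with $\bx(e)\ne\bv(e)$. By \eqref{eq:amgm}, $\Ex D\le c\,\Ex[g(\bx)-P]$. We claim that in every run
\[
g(\bx)+cP+D\ge(1-\epsilon)\tau .
\]
If the algorithm halts, this follows from $g(\bx)\ge P\ge\beta\tau$. Otherwise, since $h\ge0$, the losses sum to at most $D+\sum_{e\in E(\bv)}t_e$, and the claim follows from \eqref{eq:prices}. Taking expectations gives $(1+c)\Ex\,g(\bx)\ge(1-\epsilon)\tau$.

\emph{Case RN.} Let $J$ be the number of examined elements. Whether $e_j$ is examined is determined by the past, so we may sum the conditional bounds on the losses. With \eqref{eq:prices} this gives
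\[
g(\bv)\le\Ex\big[g(\bv^J)+g(\bx)-cP+\min\{\epsilon\tau+cP,\tau\}\big].
\]
If the algorithm does not halt, then $\bv^J=\bx$ and the bracket is at most $2g(\bx)+\epsilon\tau$. If it halts, then $cP\ge(2-\epsilon)\tau$. Also $\bv^J$ is a disjoint union of $\bx$ and a part of $\bv$, so $g(\bv^J)\le g(\bx)+g(\bv)$ by the choice of $\bv$. In both events the bracket is at most $2g(\bx)+\epsilon\tau+g(\bv)-\tau$. Hence $2\,\Ex\,g(\bx)\ge(1-\epsilon)\tau$. \qed
\end{proof}

\subsection{Randomized purchases of heavy elements}

If the number of queries is unrestricted, randomization removes the dependence on $\delta$.

\begin{theorem}\label{thm:alg2}
For arbitrary weights and every $k\ge2$, there is an online $(\frac1c\ln\Gamma,\beta)$-algorithm in case RM and an online $(\frac32\ln\frac1\epsilon+\frac32,\beta)$-algorithm in case RN. These algorithms may make exponentially many queries.
\end{theorem}

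\begin{proof}
We modify the processing of $e$ in Algorithm \ref{alg:1}. Let $y_i=\Ex\,\Delta_{e,i}g(\bx)$, where the expectation is over all earlier random choices. Let $P(u)$ solve $P'(u)=\theta(P(u))w(e)$ with $P(0)=P$. Let $q$ be the least $u\ge0$ such that
\[
u=1,\quad\text{or}\quad P(u)=P^*,\quad\text{or}\quad\theta(P(u))w(e)\ge\max_iy_i .
\]
Put $t=\theta(P(q))w(e)$. With probability $q$, buy $e$ and label it by the rule applied to $(y,t)$. In either event set $P:=P(q)$.

The numbers $y,q,t,P$ are now deterministic, and the choices for different elements are independent. If $q>0$, then $\max_iy_i\ge t$ and $\max_iy_i>0$, so Lemma \ref{lem:rule} applies. The step increases $P$ by at most $qt$ and increases $\Ex\,g(\bx)$ by $qG$. Its expected cost is $qw(e)=\int_{P(0)}^{P(q)}d\sigma/\theta(\sigma)$. Hence $\Ex\,w(\bx)\le\int_0^{P^*}d\sigma/\theta(\sigma)$, which evaluates to the stated bounds.

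If the algorithm halts, then $\Ex\,g(\bx)\ge P^*$ in case RM and $\Ex\,g(\bx)\ge\frac23P^*$ in case RN. Both are at least $\beta\tau$. If it does not halt, then $\max_iy_i\le t$ whenever $q<1$. The vector $\Ex\,h$ satisfies the hypotheses of Lemma \ref{lem:rule}, so the expected loss at $e$ is at most $q((r-1)G-ct)+t\cdot\one[e\in E(\bv)]$. Summing and using \eqref{eq:prices} gives $\tau\le r\,\Ex\,g(\bx)-cP+(\epsilon\tau+cP)$. \qed
\end{proof}

\section{The lower bound for deterministic algorithms}

For $\delta=1/N$, the next theorem matches Theorem \ref{thm:alg1} up to the additive term $1/N$. The case $N=1$ gives the first two rows of Table \ref{tab:results}.

\begin{theorem}\label{thm:det}
Consider case DM or DN, and let $N\ge1$ be an integer. A deterministic online $(\alpha,\beta)$-algorithm for instances whose weights are at most $W/N$ satisfies
\[
\alpha\ge\frac{\ln\Gamma}{N\ln(1+1/N)} .
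\]
A deterministic online $(\alpha,\beta)$-algorithm for unit weights satisfies $\alpha\ge\ln\Gamma$. Both bounds hold even if no single element has utility $\tau$ or more.
\end{theorem}

\begin{proof}
Fix $\epsilon'\in(\epsilon,1)$ and $\eta\in(0,1]$. Put $\beta'=(1-\epsilon')/r<\beta$, $\tau=1$ and $W=N+4\eta$. \emph{Heavy} elements have weight $1$ and \emph{light} elements have weight $\eta$. Every element $e$ gets a value $a(e)\ge0$, and we write $a(\bs)=\sum_{e\in E(\bs)}a(e)$. Until a special last element arrives, the utility is $a(\bs)$.

Let $F$ be the total value bought so far. While $F\le\beta'$, the adversary plays a round. It presents heavy elements of value $(\epsilon'+F)/N$ until one is bought or $N$ are rejected.

Suppose that $N$ elements are rejected in some round. The adversary then presents light elements of value $\beta'-F$ until one is bought or $r$ are rejected. Let $\bx^*$ be the algorithm's solution at this point, so that $a(\bx^*)\in\{\beta',F\}$. The last element is a light element $e^*$ with $a(e^*)=0$, and the utility function is
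\[
g(\bs)=a(\bs)+(r-1)\cdot\one[e^*\in E(\bs)]\cdot\big(a(\bx^*)-a(\bs\sqcap\bx^*)\big).
\]
This function is non-negative and agrees with all earlier answers. The marginal gains of $e^*$ are non-negative and non-increasing. The marginal gain of any other pair $(e,i)$ is $a(e)$, except that it drops to $(2-r)a(e)$ when $(e,i)\in\bx^*$ and $e^*$ is present. By Lemma \ref{lem:WZ}, $g$ is $k$-submodular, and it is monotone if $r=2$.

Let $\bv$ contain $e^*$ and the $N$ heavy elements rejected in the last round. If a light element was bought before $e^*$, add it to $\bv$ with a different label. Then $g(\bv)=(\epsilon'+F)+(\beta'-F)+(r-1)\beta'=1$. Otherwise add the $r$ rejected light elements. Then $g(\bv)=(\epsilon'+F)+r(\beta'-F)+(r-1)F=1$. In both cases $w(\bv)\le W$, so the promise holds. But the algorithm obtains only $a(\bx^*)\le\beta'<\beta$, whether or not it buys $e^*$. This is a contradiction.

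Hence every round ends in a purchase, which multiplies $\epsilon'+F$ by $1+1/N$. Once $F>\beta'$, the adversary keeps its promise by presenting two light elements of value $\frac12$, with $g=a$. Counting the heavy purchases gives
\[
\alpha(N+4\eta)\ge\frac{\ln(1+\beta'/\epsilon')}{\ln(1+1/N)} .
\]
Let $\epsilon'\to\epsilon$. The first bound follows as $\eta\to0$, and the second follows with $\eta=1$ as $N\to\infty$. In every instance above, each single element has utility less than $1$. \qed
\end{proof}

\section{The lower bounds for randomized algorithms}

The preceding adversary builds its last element from the algorithm's solution, which is impossible against a randomized algorithm. We replace that element by a block that overlaps every solution in the same proportion. In this section $c=1-1/k$, and all weights equal $1$.

We prove the monotone bound for a wider class of algorithms. A \emph{relaxed algorithm} buys or rejects each element on arrival, and its cost is the weight of all elements bought. It outputs a $k$-set of bought elements in one of two ways.
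\begin{enumerate}
\item[(a)] It keeps polynomially many candidate $k$-sets, initially empty, and outputs one of them. A pair $(e,i)$ may enter a candidate only when $e$ arrives, and may be deleted at any time. Queries are unlimited.
\item[(b)] It chooses all labels after the stream ends, but makes only polynomially many queries in total.
\end{enumerate}
The polynomials are in $n$, with $k$ fixed. An online algorithm is of type (a) with one candidate.

\subsection{Chains and the final block}

A \emph{chain} has a length $N$, a width $M$, a mass $\gamma\in(0,1]$ and a \emph{key} $\kappa\in[M]^N$. Put $d=\gamma/N$. The chain consists of independent bits $Z_{s,j}$, for $s\in[N]$ and $j\in[M]$, on a finite probability space with measure $\mu$, where
\[
\mu(Z_{s,j}=1)=p_s=\frac{d}{1-(s-1)d}.
\]
Define the events
\[
R_s=\{Z_{s',\kappa_{s'}}=0\text{ for all }s'<s\}\quad(s\le N+1),\qquad A_{s,j}=R_s\cap\{Z_{s,j}=1\}.
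\]
Then $\mu(R_s)=1-(s-1)d$ and $\mu(A_{s,j})=d$. The sets $A_{s,\kappa_s}=R_s\setminus R_{s+1}$ partition the complement of $R_{N+1}$. The sets of stages $1,\dots,s$ depend only on $\kappa_1,\dots,\kappa_{s-1}$. So if the key is uniformly random, even complete knowledge of these sets reveals nothing about $\kappa_s$.

\begin{lemma}\label{lem:block}
For each of the types (a) and (b) and every large $T$, there is a random monotone $k$-submodular function $H$ on a stream of $T$ elements, with $H(\bzero)=0$ and $\max H=1$, such that the following holds. Every algorithm of that type, whatever its cost, has expected utility at most $\bar H$, where $\bar H\in[\frac12,1)$ and $\bar H\to\frac1{1+c}$ as $T\to\infty$. The number $\bar H$ depends only on $T$, $k$ and the polynomial bound. For type (a), $H$ is a coverage function.
\end{lemma}

\begin{proof}
For type (a), take a chain of length $T$, width $k$ and mass $1$, with a uniformly random key. Element $s$ with label $i$ covers $A_{s,i}$. The labeling given by the key has value $1$.

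Fix the algorithm's coins and a candidate. Let $i_s$ be the label of element $s$ in this candidate just after $s$ is processed, or $i_s=1$ if there is none. By monotonicity it suffices to bound the value of $(i_1,\dots,i_T)$. Since $i_s$ is determined by $\kappa_1,\dots,\kappa_{s-1}$, the indicators $\xi_s=\one[i_s\ne\kappa_s]$ are independent with mean $c$. For $s'<s$, the set $A_{s',i_{s'}}$ misses $R_s$ if $\xi_{s'}=0$. If $\xi_{s'}=1$, it coincides on $R_s$ with the independent event $\{Z_{s',i_{s'}}=1\}$. Adding the marginal gains in order, we obtain
\[
H(i_1,\dots,i_T)=\frac1T\sum_{s=1}^T\prod_{s'<s}(1-\xi_{s'}p_{s'})\le\frac1T\sum_{s=1}^T\exp\Big(-\sum_{s'<s}\xi_{s'}p_{s'}\Big).
\]
Here $p_s=1/(T-s+1)$, so
\[
\sum_{s'<s}p_{s'}\ge\ln\frac{T+1}{T-s+2},\qquad\sum_{s'<s}p_{s'}^2\le\frac1{T-s+1}.
\]
If $T-s+1\ge\sqrt T$, Hoeffding's inequality shows that $\sum_{s'<s}(\xi_{s'}-c)p_{s'}\le-T^{-1/8}$ has probability at most $\exp(-2T^{1/4})$. Take a union bound over these $s$ and all candidates. With probability $1-o(1)$, every candidate has value at most
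\[
\frac1{\sqrt T}+\frac{\exp(T^{-1/8})}{T}\sum_{s=1}^T\Big(\frac{T-s+2}{T+1}\Big)^c=\int_0^1u^c\,du+o(1)=\frac1{1+c}+o(1).
\]

For type (b) we use Chen's construction \cite[Lemma 2.2, inequality (10) and the estimate following it]{Chen}. For $0<\zeta<\frac18$, it gives a random monotone $k$-submodular function on $T$ elements, with value $0$ at $\bzero$ and maximum $1$, on which every algorithm making at most $Q$ queries has expected value at most $\frac{k}{2k-1}+2\zeta+(Q+1)\exp(-2\zeta^2T)$. Take $\zeta=T^{-1/4}$ and note that $\frac{k}{2k-1}=\frac1{1+c}$. \qed
\end{proof}

Both lower bounds below end with the following summation.

\begin{lemma}\label{lem:abel}
Let $0<\gamma_0<\dots<\gamma_L$, and let $\phi$ be a function with $\phi(\gamma_0)=0$. If $\sum_{l\le\ell}\gamma_lu_l\ge\phi(\gamma_\ell)$ for every $\ell\in[L]$, where $l$ ranges from $1$, then
\[
\sum_{l=1}^Lu_l\ge\sum_{l=1}^L\frac{\phi(\gamma_l)-\phi(\gamma_{l-1})}{\gamma_l}.
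\]
\end{lemma}

\begin{proof}
Multiply the $\ell$-th inequality by $1/\gamma_\ell-1/\gamma_{\ell+1}$ for $\ell<L$ and by $1/\gamma_L$ for $\ell=L$, and add. \qed
\end{proof}

\subsection{Monotone functions}

Fix $L\ge1$ and put $\gamma_l=\epsilon+l(1-\epsilon)/(L+1)$ for $0\le l\le L$. Let $T$ be large, and set
\[
N=T^2,\qquad M=T^3,\qquad\tau=1,\qquad W=N+T .
\]
For each \emph{level} $l\in[L]$ take a chain of length $N$, width $M$ and mass $\gamma_l$, and mark its data by a superscript $l$. The chains live on independent factors of one probability space $(\Omega,\mu)$, and their keys are independent and uniform. The \emph{level element} $(l,s,j)$ covers $A^l_{s,j}$, whatever its label. It is a \emph{key element} if $j=\kappa^l_s$.

For $\ell\in[L]$, the instance $\mathcal I_\ell$ presents the elements of levels $1,\dots,\ell$ in lexicographic order. It then presents a \emph{final block} of $T$ elements, carrying an independent function $H$ from Lemma \ref{lem:block}. Elements that never affect the utility may be appended to make all the streams equally long. Write $C(\bs)$ for the union of the sets covered by the level elements of $\bs$, and $H(\bs)$ for the value of $H$ on the part of $\bs$ in the final block. With $R=R^\ell_{N+1}$, the utility is
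\[
g_\ell(\bs)=\mu(C(\bs))+H(\bs)\,\mu(R\setminus C(\bs)).
\]
Equivalently,
\begin{equation}\label{eq:deficit}
1-g_\ell(\bs)=\int_{\Omega\setminus C(\bs)}\big(1-H(\bs)\one_R\big)\,d\mu .
\end{equation}

A level element covering $A$ has marginal gain $\int_{A\setminus C(\bs)}(1-H(\bs)\one_R)\,d\mu$. A pair $(e,i)$ in the final block has marginal gain $\Delta_{e,i}H(\bs)\,\mu(R\setminus C(\bs))$. Both are non-negative and non-increasing in $\bs$, so $g_\ell$ is monotone and $k$-submodular. If $H$ is a coverage function, then so is $g_\ell$, on the product of the two spaces. The $N$ key elements of level $\ell$ cover $\Omega\setminus R$. Together with a maximizer of $H$ they have utility $1$ and weight at most $W$, so the promise holds.

The next lemma bounds what can be achieved without key elements. Put $N'=N-1/(1-\gamma_L)$, which is positive for large $T$.

\begin{lemma}\label{lem:jensen}
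Fix the keys and $\ell\in[L]$. Let $B$ be a set of non-key elements of levels at most $\ell$, with $n_l$ elements at level $l$, and let $C$ be the union of their sets. Then
\[
\int_{\Omega\setminus C}(1-\bar H\one_R)\,d\mu\ \ge\ \big(1-\bar H(1-\gamma_\ell)\big)\exp\Big(-\frac1{N'}\sum_{l\le\ell}\gamma_ln_l\Big).
\]
\end{lemma}

\begin{proof}
We have $\mu(R)=1-\gamma_\ell$. Let $\nu$ be the probability measure with density $(1-\bar H\one_R)/(1-\bar H\mu(R))$ with respect to $\mu$. We must bound $\nu(\Omega\setminus C)$ from below.

For $l<\ell$, independence gives $\nu(R^l_s)=\mu(R^l_s)$. For $l=\ell$, the inclusion $R\subseteq R^\ell_s$ gives
\[
\nu(R^\ell_s)=\frac{\mu(R^\ell_s)-\bar H\mu(R)}{1-\bar H\mu(R)}\le\mu(R^\ell_s).
\]
The density of $\nu$ and all events $R^l_s$ depend only on the bits of key elements. Conditionally on those bits, the bits of the elements of $B$ are independent under $\nu$ and have their original distributions. By Jensen's inequality,
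\[
\nu(\Omega\setminus C)=\int\prod_{(l,s,j)\in B}(1-p^l_s)^{\one_{R^l_s}}\,d\nu\ \ge\ \exp\Big(\sum_{(l,s,j)\in B}\mu(R^l_s)\ln(1-p^l_s)\Big).
\]
Finally, $\mu(R^l_s)p^l_s=\gamma_l/N$ and $p^l_s\le1/(N(1-\gamma_L))$. Since $\ln(1-p)\ge-p/(1-p)$, each term of the last sum is at least $-\gamma_l/N'$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge2$, $c=1-1/k$, $0<\epsilon<1$ and $\beta=\frac{1-\epsilon}{1+c}$. Every randomized online $(\alpha,\beta)$-algorithm for monotone $k$-SC with unit weights satisfies
\[
\alpha\ge\frac1c\ln\frac{c+\epsilon}{(1+c)\epsilon}.
\]
The same holds for relaxed algorithms of either type. For online algorithms and for type (a), it holds already for coverage functions.
\end{theorem}

\begin{proof}
The guarantees hold on every instance, so they hold on average over the keys and $H$. Run the algorithm on $\mathcal I_1,\dots,\mathcal I_L$ with the same keys and coins. Before the final block, every oracle answer is $\mu(C(\bs))$. Hence the purchases at level $l$ are the same in all $\mathcal I_\ell$ with $\ell\ge l$. Let $n_l$ be their number and put $u_l=\Ex\,n_l/N'$. The cost guarantee on $\mathcal I_L$ gives
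\begin{equation}\label{eq:budget}
\sum_{l=1}^Lu_l\le\frac{\alpha(N+T)}{N'}.
\end{equation}

The purchases in stage $s$ of level $l$ are independent of $\kappa^l_s$. So the expected number of key elements bought is at most $\alpha(N+T)/M$, and this also bounds the probability of buying any.

Now consider $\mathcal I_\ell$, and condition on the keys of the levels and on the coins. This fixes the union $C$ of the sets of all bought level elements, and the output satisfies $C(\bx)\subseteq C$. Each further query to $g_\ell$ can be answered with one query to $H$. Since $n$ is polynomial in $T$, Lemma \ref{lem:block} bounds the conditional expectation of $H(\bx)$ by $\bar H$. By \eqref{eq:deficit}, the conditional expectation of $1-g_\ell(\bx)$ is at least $\int_{\Omega\setminus C}(1-\bar H\one_R)\,d\mu\ge0$.

Apply Lemma \ref{lem:jensen} when no key element is bought, remove the conditioning, and use the convexity of the exponential. We obtain
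\begin{equation}\label{eq:level}
1-\beta\ge\big(1-\bar H(1-\gamma_\ell)\big)\exp\Big(-\sum_{l\le\ell}\gamma_lu_l\Big)-\frac{\alpha(N+T)}{M}.
\end{equation}

Let $T\to\infty$ along a subsequence on which $(u_1,\dots,u_L)$ converges, and keep the same names for the limits. Then $1-\bar H(1-\gamma_\ell)\to\frac{c+\gamma_\ell}{1+c}$, while $1-\beta=\frac{c+\epsilon}{1+c}$. Thus \eqref{eq:budget} and \eqref{eq:level} become
\[
\sum_{l=1}^Lu_l\le\alpha,\qquad\sum_{l\le\ell}\gamma_lu_l\ge\phi(\gamma_\ell)\quad(\ell\in[L]),\qquad\text{where }\phi(\gamma)=\ln\frac{c+\gamma}{c+\epsilon}.
\]
Apply Lemma \ref{lem:abel} and let $L\to\infty$. This gives
\[
\alpha\ge\int_\epsilon^1\frac{\phi'(\gamma)}{\gamma}\,d\gamma=\int_\epsilon^1\frac{d\gamma}{\gamma(c+\gamma)}=\frac1c\ln\frac{c+\epsilon}{(1+c)\epsilon},
\]
as claimed. \qed
\end{proof}

The bound equals the cost factor $\frac1c\ln\Gamma$ of Theorem \ref{thm:alg2}. It also limits parallel runs. Suppose that a fixed number $m$ of online algorithms each spend at most $\alpha W$, and that the best of their solutions has expected utility at least $\beta\tau$. Together they form an algorithm of type (a), so $m\alpha\ge\frac1c\ln\Gamma$.

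\subsection{Non-monotone functions}

For monotone functions and unit weights, Theorem \ref{thm:alg1} reaches utility $(1-\epsilon)\tau/2$ with a cost factor that tends to $\ln\frac{1+\epsilon}{2\epsilon}$ as $W\to\infty$. Without monotonicity, the leading constant rises from $1$ to $\frac32$ when $k$ is large.

\begin{theorem}\label{thm:nonmon}
Let $\epsilon>0$ be sufficiently small and let $k\ge1/\epsilon$. Every randomized online $(\alpha,\frac{1-\epsilon}2)$-algorithm for $k$-SC with unit weights and without the assumption of monotonicity satisfies
\[
\alpha\ge\frac32\ln\frac1\epsilon-O\Big(\ln\ln\frac1\epsilon\Big).
\]
\end{theorem}

\begin{proof}
Put
\[
M=\Big\lceil\ln\frac1\epsilon\Big\rceil,\qquad L=\Big\lfloor M\ln\frac1{8M^2\epsilon}\Big\rfloor,\qquad\gamma_l=2\epsilon\Big(1+\frac1M\Big)^l .
\]
Then $\gamma_L\le1/(4M^2)$ and $\sum_{l=1}^L\gamma_l\le(M+1)\gamma_L$. Again let $N=T^2$, $\tau=1$ and $W=N+T$.

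Level $l$ now consists of $MN$ elements $e$, each with $a(e)=\gamma_l/(3N)$. The instance $\mathcal I_\ell$ presents levels $1,\dots,\ell$ and then a final block with the function $H$ of Lemma \ref{lem:block} for type (a). Let $K$ be a uniformly random $N$-element subset of level $\ell$, independent of $H$. With sums over level elements, define
\begin{align*}
U(\bs)&=1-\gamma_\ell-4\sum_{e\notin K,\ \bs(e)=1}a(e),\\
g_\ell(\bs)&=3\sum_{\bs(e)=1}a(e)+\sum_{\bs(e)\ge2}a(e)+H(\bs)U(\bs).
\end{align*}
We have $0\le U\le1$, because $\gamma_L(1+\frac43M(M+1))\le4M^2\gamma_L\le1$. In particular $g_\ell\ge0$.

A pair in the final block has marginal gain $U(\bs)\Delta_{e,i}H(\bs)\ge0$. A level element has marginal gain $a(e)$ under each label $i\ge2$. Under label $1$ its gain is $3a(e)$ if $e\in K$, and $(3-4H(\bs))a(e)\ge-a(e)$ otherwise. All these gains are non-increasing in $\bs$, so $g_\ell$ is $k$-submodular by Lemma \ref{lem:WZ}. Giving label $1$ to $K$ and maximizing $H$ yields utility $1$ at weight at most $W$.

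Before the final block, the oracle answers depend on neither $\ell$ nor $K$. Let $Nu_l$ be the expected number of purchases at level $l$, so that $\sum_lu_l\le\alpha(N+T)/N$. The value $U(\bx)$ is fixed before the final block is processed. Lemma \ref{lem:block} therefore gives
\[
\Ex[H(\bx)U(\bx)]\le\bar H\,\Ex\,U(\bx)\le\tfrac12\Ex\,U(\bx)+\bar H-\tfrac12 .
\]
When $H$ is replaced by $\frac12$ in $g_\ell$, every bought level element contributes $a(e)$, except that an element of $K$ with label $1$ contributes $3a(e)$. The set $K$ is independent of these purchases and contains each element with probability at most $1/M$. Hence
\[
\frac{1-\epsilon}2\le\Ex\,g_\ell(\bx)\le\frac{1-\gamma_\ell}2+\frac{M+2}{3M}\sum_{l\le\ell}\gamma_lu_l+\bar H-\frac12 .
\]

Let $T\to\infty$ along a convergent subsequence, as before. Since $\bar H-\frac12\to\frac1{4k-2}\le\frac\epsilon2$, the limits satisfy
\[
\sum_{l=1}^Lu_l\le\alpha,\qquad\sum_{l\le\ell}\gamma_lu_l\ge\frac{3M}{2(M+2)}(\gamma_\ell-\gamma_0)\quad(\ell\in[L]).
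\]
As $(\gamma_l-\gamma_{l-1})/\gamma_l=1/(M+1)$, Lemma \ref{lem:abel} gives
\[
\alpha\ge\frac{3ML}{2(M+1)(M+2)}=\frac32\ln\frac1\epsilon-O\Big(\ln\ln\frac1\epsilon\Big),
\]
which completes the proof. \qed
\end{proof}

\section{Conclusion}

With a known guess and irrevocable decisions, the cost factor $O(1/\epsilon)$ of Wang et al.\ can be lowered to a logarithm. We determined the optimal factor up to an additive $1$ for deterministic algorithms, and exactly for randomized algorithms with monotone utility. Randomization also raises the non-monotone utility factor from $\frac{1-\epsilon}3$ to $\frac{1-\epsilon}2$, at a logarithmic cost whose leading constant $\frac32$ is optimal for $k\ge1/\epsilon$. Two questions remain open. One is the exact randomized trade-off for non-monotone functions at a fixed $k$. The other is whether the exact bound of Theorem \ref{thm:alg2} for monotone functions can be attained with $O(k)$ queries per element when the weights are large.

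\end{document}
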